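# On the Hellinger risk for k-monotone densities of real order, and the efficiency of grouped maximum likelihood in Wicksell's problem

Claude

*Autonomous unpublished manuscript*

**Abstract** For every real $k>0$, the orders of the Hellinger entropy and of the minimax risk are determined for $k$-monotone densities on a bounded interval whose mixing distributions have a bounded inverse first moment. The squared Hellinger risk has order $n^{-2k/(2k+1)}$ for $k>1/2$, $n^{-1/2}\log n$ for $k=1/2$, and $(\log n/n)^k$ for $k<1/2$. Maximum likelihood, applied to finely grouped data when $k<1$, attains this order for $k\ge 1/2$, and does so up to a factor $(\log\log n)^k$ for $k<1/2$. At the critical order $k=1/2$, which is Wicksell's corpuscle problem, the exact local asymptotic minimax constant is found at every member of the class, and the grouped maximum likelihood estimator attains it.

**Keywords:** metric entropy, Hellinger distance, maximum likelihood estimator, Wicksell's problem, asymptotic efficiency

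**MSC(2020):** 62G07, 62G20, 62C20, 41A46

## 1 Introduction

For real $k>0$, a density on $(0,\infty)$ is $k$-monotone if it has the form
$$p_G(x)=\int K_y(x)\,dG(y),\qquad K_y(x)=ky^{-k}(y-x)^{k-1}1_{\{x\le y\}},$$
for a probability measure $G$. We set $K_y(y)=\infty$ when $k<1$. For integer $k$ this agrees with the definition by alternating derivatives [2].

Let $\mathcal F_k^B([0,A])$ consist of the $p_G$ with $G$ carried by $(0,A]$ and $k\int y^{-1}dG\le B$. For $k\ge1$ the last condition says that $p_G\le B$. For $k<1$ it follows from $p_G\le B$, but also admits unbounded densities. After rescaling we take $A=1$. We fix $B>k$, since otherwise the class has at most one member. Write $\mathcal F$ for this class and $\mathcal G$ for its set of mixing distributions, which is weakly compact.

Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$, and let $N$ and $N_{[\cdot]}$ denote covering and bracketing numbers. For $U\subset\mathcal G$ put
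$$R_n(U)=\inf_{\tilde p}\sup_{G\in U}\mathbb E_G\,h^2(\tilde p,p_G),$$
where $\tilde p$ ranges over all estimators based on $n$ independent observations.

For integer $k$, Gao and Wellner [1] proved that $\log N_{[\cdot]}(\varepsilon,\mathcal F,h)=O(\varepsilon^{-1/k})$. They deduced that the maximum likelihood estimator (MLE) has Hellinger rate $n^{-k/(2k+1)}$, extending the result of van de Geer [3] for $k=1$. Their proof is an induction on $k$ through a lemma on primitives, and they mention its extension to other integral operators.

Balabdaoui and Wellner [4] pointed out a reason to study all real orders: the case $k=1/2$ is Wicksell's problem [5]. If a plane cuts a population of spheres whose squared radii have distribution $F$, the squared radii of the observed circles have density $p_G$, with $k=1/2$ and $dG(y)\propto\sqrt y\,dF(y)$.

The method of [1] stops at $k=1$. For $k<1$ the likelihood is unbounded, and no finite family of integrable brackets covers $\mathcal F$. In Wicksell's problem, Jongbloed [6] proved consistency of a sieved MLE. The limit and efficiency theorems of [7, 8] concern other estimators, of values of $F$, under smoothness assumptions. We know of no earlier rate for a likelihood estimator with $k<1$.

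In practice such data are grouped, and the likelihood of the counts is maximized; see [9]. We use this estimator for $k<1$. Put
$$M=\lfloor n/(\log n\log\log n)\rfloor,\qquad \delta=1/M,$$
and let $\hat p_n=p_{\hat G}$, where $\hat G$ maximizes the likelihood of the counts in the cells $((j-1)\delta,j\delta]$ over the distributions on $\{\delta,2\delta,\dots,1\}$. For $k\ge1$, let $\hat p_n$ be an ordinary MLE over all $k$-monotone densities. Neither estimator uses $B$.

Define
$$r_n=\begin{cases}n^{-2k/(2k+1)},\\ n^{-1/2}\log n,\\ (\log n/n)^k,\end{cases}\qquad e_k(\varepsilon)=\begin{cases}\varepsilon^{-1/k},&k>1/2,\\ \varepsilon^{-2}\log^2(1/\varepsilon),&k=1/2,\\ \varepsilon^{2-2/k}\log(1/\varepsilon),&k<1/2.\end{cases}$$
We prove three results.

- For every $k>0$, $\log N(\varepsilon,\mathcal F,h)\asymp e_k(\varepsilon)$ and $R_n(\mathcal G)\asymp r_n$ (Theorem 4).
- The risk of $\hat p_n$ over $\mathcal F$ is $O(r_n)$ for $k\ge1/2$, and $O(r_n(\log\log n)^k)$ for $k<1/2$ (Theorem 8).
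- For $k=1/2$, the local asymptotic minimax risk at every $G\in\mathcal G$ is $\gamma(G)r_n$, and $\hat p_n$ attains it (Theorem 10). Here
$$\gamma(G)=\frac1{8\sqrt2}\int\frac{dG(y)}{\sqrt{y\,p_G(y)}}.\tag{1}$$

The last is the main result. It gives exact efficiency of a nonparametric likelihood estimator under a global loss, with no smoothness assumption, in a class whose entropy integral diverges.

Several ideas come from elsewhere. A similar change of exponent occurs for bounded Nikol'skii classes under $L^p$ loss [10]. Exact constants from sparse priors appear in [11]. The fractional moment argument of Section 3 is adapted from multiplicative cascades [12]. For coding by trees see [13], and [14] for its use with critical Volterra operators.

Throughout, $n$ is large and $\varepsilon$ is small. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k$ and $B$.

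When $k<1$ we use the variable $t=1-x$. Let $\nu$ be the image of $ky^{-k}dG(y)$ under $y\mapsto1-y$. It is a measure on $[0,1)$ with mass $k\le|\nu|\le B$. Almost everywhere on $(-\infty,1]$, the density becomes
$$f=\kappa*\nu,\qquad \kappa(t)=t^{k-1}1_{\{t>0\}}.$$
Let $\sigma(v)=\inf\{s:\nu[0,s]\ge v\}$ for $0<v<|\nu|$. For $I=[t_0,t_1)$ of length $\ell$, let $f_I$ be the mean of $f$ on $I$, and put
$$\operatorname{osc}_I(f)=\frac{\int_I|f-f_I|}{\int_If},\qquad w_I(s)=1_{\{s<t_1\}}\Big(1+\frac{\operatorname{dist}(s,I)}{\ell}\Big)^{k-2},$$
with $0/0=0$. Note that $w_I\le w_{I'}$ if $I\subset I'$. Also, $\sum_Iw_I(s)\le C$ over disjoint intervals of equal length.

The next lemma handles the regions where the density is small. It is used for both the entropy and the likelihood.

**Lemma 1.** *Let $0<k<1$ and $f=\kappa*\nu$, with $\nu$ any finite measure on $[0,1)$. Let $t_1\le1$ and $\ell\le2$.*

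(i) *$\int_I|f-f_I|\le C\ell^k\int w_I\,d\nu$.*

(ii) *If $\varphi\ge0$ is nondecreasing and $\varphi(x)/x$ is nonincreasing, then*
$$\operatorname{osc}_I(f)\,\varphi\Big(\int_If\Big)\le C\ell^{k-1}\int_0^{\nu[0,t_1)}w_I(\sigma(v))\,\varphi(\ell v)\,\frac{dv}v .$$

*Proof.* For (i) it suffices to treat a unit mass at $s<t_1$. If $d=\operatorname{dist}(s,I)\le\ell$, the left side is at most $2\ell^k/k$. Otherwise it is at most $\ell^2d^{k-2}$.

For (ii), put $\beta=\ell^k\int w_I\,d\nu$ and $m=\beta+\int_If$. By (i) and $\operatorname{osc}_I\le2$, we have $\operatorname{osc}_I(f)\le C\beta/m$. So the left side is at most $C\beta\varphi(m)/m$. Now $f\ge\nu[0,t_0)$ on $I$, and $\beta\ge\ell\nu(I)/2$. Hence, for every $v\le\nu[0,t_1)$, we have $m\ge\ell v/2$ and $\varphi(m)/m\le2\varphi(\ell v)/(\ell v)$. It remains to write $\beta=\ell^k\int_0^{\nu[0,t_1)}w_I(\sigma(v))\,dv$. ∎

Let $f^\ell$ denote $f$ averaged over the intervals of length $\ell$ in a partition with endpoint $1$. Part (i) gives
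$$h^2(f,f^\ell)\le\|f-f^\ell\|_1\le C|\nu|\ell^k.\tag{2}$$

## 2 Entropy under Hellinger distance

We use the following classical fact [15, Section 3.3]. If $1\le q\le\infty$ and $k>1-1/q$, a bounded subset of the Besov space $B^k_{1,\infty}$ on a compact interval has $L^q$ entropy $O(\varepsilon^{-1/k})$.

### 2.1 Orders below one

Let $\theta_I$ be the orthonormal Haar coefficient of $\sqrt f$ on a dyadic interval $I\subset[0,1]$ of length $\ell$. Lemma 1 with $\varphi(x)=\sqrt x$ gives
$$|\theta_I|\le\ell^{-1/2}\int_I|\sqrt f-\sqrt{f_I}|\le\operatorname{osc}_I(f)\Big(\int_If\Big)^{1/2}\le C\ell^{k-1/2}a_I,\tag{3}$$
where $a_I=\int w_I(\sigma(v))v^{-1/2}dv$. These numbers increase with $I$, and $\sum_{|I|=\ell}a_I\le C$. In particular, the functions $\sqrt f$ are bounded in $B^k_{1,\infty}$. This gives entropy $O(\varepsilon^{-1/k})$ for $1/2<k<1$.

For $k\le1/2$, choose $J$ with $2^{-Jk}\asymp\varepsilon^2$. By (2), only the lengths $\ell>2^{-J}$ matter. Put
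$$\Sigma=\sum_{\ell>2^{-J}}\ell^{2k-1},\qquad \eta=\varepsilon^2/\Sigma .$$
The intervals of these lengths with $a_I\ge\eta$ form a rooted tree with at most $m=\lceil CJ/\eta\rceil$ nodes. On the tree, round $\theta_I$ toward zero to an integer multiple of $\eta\ell^{k-1/2}$. Off the tree, replace it by zero. The squared error is at most
$$C\sum_I|I|^{2k-1}\min(a_I,\eta)^2\le C\eta\Sigma=C\varepsilon^2 .$$

The absolute values of the integers sum to at most $Cm$. So there are at most $e^{Cm}$ choices for the tree and the integers together. The mean of $\sqrt f$ needs a further $O(1/\varepsilon)$ values. Finally, $m\asymp J\Sigma/\varepsilon^2\asymp e_k(\varepsilon)$.

### 2.2 Orders above one

Let $k>1$, and let $\mathcal M$ consist of the functions $q(x)=\int(1-x/y)_+^{k-1}d\mu(y)$, with $\mu$ a positive measure of mass at most $1$. They are nonincreasing. If $z\ge0$, $\ell>0$, $a>0$ and $a\ge q(z)$, then $q(z+\ell\,\cdot)/a\in\mathcal M$.

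The generators of $\mathcal M$ are uniformly bounded in $B^k_{1,\infty}[1,2]$. Hence $\mathcal M$, restricted to $[1,2]$, has entropy at most $C\eta^{-1/k}$ at uniform accuracy $\eta$.

Fix $q\in\mathcal M$ and $J$ with $2^{-J}\asymp\varepsilon^2$. Write a dyadic subinterval of $[0,1]$ as $[z+\ell,z+2\ell]$. If $z\ge0$, call it *low* when $q(z)\le2^{-J}$, and *regular* when it is not low and $q(z)\le4q(z+2\ell)$. Its *height* is the integer $i$ with $2^{-i-1}<q(z)\le2^{-i}$. If $z<0$, give it height $0$.

Starting from $[0,1]$, halve each interval until it is low, is regular, or has length $2^{-J}$. By monotonicity, at most three intervals of a given length and height are halved. Label each final interval by the height of its parent. Then at most six final intervals have length $2^{-j}$ and label $i$, where $0\le i,j\le J$.

On a regular final interval, let $a$ be the power of two with $q(z)\le a<2q(z)$. Then $a\le2^{-i}$, and $1/8\le q/a\le1$ on the interval. Bracket $q/a$ within $[1/8,1]$ at uniform accuracy $\varepsilon2^{(i+j)/4}$. The resulting bracket for $q$ has
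$$\text{squared Hellinger width}\le C\varepsilon^22^{-(i+j)/2},\qquad \text{entropy cost}\le C\varepsilon^{-1/k}2^{-(i+j)/(4k)}.$$
Both bounds are summable in $i$ and $j$.

Use the bracket $[0,2^{-J}]$ on the low intervals and $[0,2^{-i}]$ on the remaining ones. Their squared widths total at most $C2^{-J}$. The partition, the types, the labels and the numbers $a$ can be chosen in at most $e^{CJ^3}$ ways. Thus $\mathcal M$ has Hellinger bracketing entropy at most $C\varepsilon^{-1/k}$ on $[0,1]$.

Rescaling, and taking the case $k=1$ from [1, Theorem 2], we have proved the following.

**Theorem 2.** *For every $k>0$, $\log N(\varepsilon,\mathcal F,h)\le Ce_k(\varepsilon)$. For every real $k\ge1$ and all $A,B,\varepsilon>0$,*
$$\log N_{[\cdot]}(\varepsilon,\mathcal F_k^B([0,A]),h)\le C_k(AB)^{1/(2k)}\varepsilon^{-1/k}.$$

## 3 Minimax lower bounds

### 3.1 Smooth perturbations

Let $p_0(x)=(1-\alpha)K_1(x)+\alpha(k+1)(1-x)^k$, where $0<\alpha\le\min(1,B-k)$. Take a nonzero $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$. Fractional differentiation gives
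$$\phi(x)=\int_x^\infty(y-x)^{k-1}\omega(y)\,dy,$$
where $\omega$ vanishes on $[1,\infty)$ and $|\omega(y)|\le C(1+|y|)^{-1-k}$.

Let $\ell=n^{-1/(2k+1)}$, and place about $1/(2\ell)$ disjoint intervals $(x_i,x_i+\ell)$ in $[1/4,3/4]$. Consider
$$p_0+c\ell^k\sum_i\pm\phi((\cdot-x_i)/\ell).$$
The measure $ky^{-k}dG(y)$ of $p_0$ dominates $\alpha k(k+1)\,dy$ on $(0,1)$. The perturbation changes its density by $c\sum_i\pm\omega((y-x_i)/\ell)$, which is at most $Cc$ in absolute value. It changes neither the total probability nor $\int y^{-1}dG$. So for small $c$ all these functions lie in $\mathcal F$.

Changing one sign gives squared Hellinger distance of order $c^2\ell^{2k+1}=c^2/n$. Assouad's lemma [16] therefore yields
$$R_n(\mathcal G)\ge c\,n^{-2k/(2k+1)}.\tag{4}$$

### 3.2 Randomly placed peaks

For $k\le1/2$, narrow peaks at unknown positions are harder to estimate than smooth perturbations.

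**Proposition 3.** *Let $k\le1/2$. Suppose that $G_0\in\mathcal G$ satisfies $k\int y^{-1}dG_0<B$, and that its measure $\nu_0$ has a bounded Lebesgue density. Put $f_0=\kappa*\nu_0$. For every neighbourhood $U$ of $G_0$, $\liminf R_n(U)/r_n>0$. If $k=1/2$, then*
$$\liminf_n\frac{R_n(U)}{r_n}\ge\frac{\sqrt2}8\int f_0^{-1/2}d\nu_0 .$$

*Proof.* Fix a compact interval $S\subset(\min\operatorname{supp}\nu_0,1)$ with $\nu_0(S)>0$, and a large number $L$. In this proof constants may also depend on $G_0$, $S$ and $L$. The function $f_0$ is continuous, and it is bounded away from zero on $[\min S,1]$. Put $\tau=\log n/n$ and
$$\begin{aligned}a(t)&=\beta\sqrt{f_0(t)/n},&H&=n^{-1/2},&&1<\beta<\sqrt2,&&\text{if }k=1/2;\\ a(t)&=\beta\tau^{1-k},&H&=\beta\tau^{1-k},&&\beta\text{ small},&&\text{if }k<1/2.\end{aligned}$$

*The prior.* Cut $S$ from left to right into blocks $S_i=[t_i,t_i+H_i)$ with $\nu_0(S_i)=a_i:=a(t_i)$. Keep the complete blocks with $H_i\le La_i$. The others have total mass at most $1/L+o(1)$. The kept blocks satisfy $H_i\asymp a_i\asymp H$.

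Choose independent uniform points $s_i\in[t_i,t_i+H_i-\tau]$. Replace $\nu_0|_{S_i}$ by a multiple of the uniform measure on $[s_i,s_i+\tau]$, chosen so that the density still integrates to one. Its mass is $a_i(1+O(H))$. For large $n$, all the resulting mixing distributions lie in $U$.

Let $\kappa_\tau$ be $\kappa$ convolved with the uniform distribution on $[0,\tau]$, so that $\kappa_\tau(t)\le C\max(t,\tau)^{k-1}$. When $s_i=s$, block $i$ changes the density by a function $\varphi_s$ that has integral zero and vanishes to the left of $t_i$. For $t\ge t_i$,
$$\big|\varphi_s(t)-a_i\kappa_\tau(t-s)1_{\{t<t_i+2H_i\}}\big|\le CH^k\big(1+(t-t_i)/H\big)^{k-2}.\tag{5}$$
Near the block, this follows from the bounded density of $\nu_0$. Away from it, use the mean value theorem and the fact that the two masses differ by $O(H^2)$.

By (5), the blocks together change $f_0$ by at most $CH\tau^{k-1}$. This is $o(1)$ if $k=1/2$, and at most $C\beta$ otherwise.

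*Reduction to one block.* We bound the Bayes risk on each $S_i$ separately, after revealing the other $s_j$. All estimates below are uniform in $i$ and in those $s_j$. Let $f_*$ be the density with block $i$ unchanged. Write
$$f_s=f_*+\varphi_s=f_*(1+u_s),\qquad L_s=\prod_{l=1}^n\big(1+u_s(T_l)\big),$$
where $T_1,\dots,T_n$ are the observations. Let $\Pi$ be the prior of $s$, and let $s'$ be a draw from the posterior, conditionally independent of $s$ given the data. The Bayes risk on $S_i$ equals
$$\tfrac12\,\mathbb E\int_{S_i}\big(\sqrt{f_s}-\sqrt{f_{s'}}\big)^2 .\tag{6}$$

Let $d=H/\log n$ if $k=1/2$, and $d=2\tau$ otherwise. We claim that $\Pr(|s-s'|\le d)\to0$. The normalizing constant $\bar L=\int L_z\,d\Pi(z)$ is the likelihood ratio of the marginal law to $f_*^{\otimes n}$. Hence $\Pr(\bar L\le x)\le x$ for every $x>0$. It therefore suffices to prove that
$$\int_{|z-s|\le d}L_z\,d\Pi(z)\to0\quad\text{in probability under }f_s,\text{ uniformly in }s.\tag{7}$$

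*The case $k<1/2$.* By (5), $\int f_*u_z^2\le C\beta^2\tau$ for large $n$. Thus
$$\mathbb E_sL_z=\Big(1+\int f_*u_su_z\Big)^n\le n^{C\beta^2}.$$
The range of integration in (7) has prior mass at most $C\tau^k/\beta$, so (7) holds for small $\beta$.

If $s'>s+2\tau$, then $f_s-f_{s'}\ge c\beta$ on $[s+\tau,s+2\tau]$, and the case $s>s'+2\tau$ is symmetric. Hence (6) is at least $c\beta^2\tau$. Summing over the blocks gives at least $c\beta\tau^k$, as required.

*The case $k=1/2$.* Here a first moment would prove (7) only for $\beta<1$. Fix $q>0$ with $(1+q)\beta^2<2$, and put $\vartheta=q/(1+q)$. Cover the range in (7) by the shells
$$U_r=\{z:r/2<|z-s|\le r\},\qquad r=d,\ d/2,\ d/4,\dots$$
Stop when $\tau\le r<2\tau$, and take the whole ball for this last $r$.

Fix $r$, and put
$$u^*=u_s1_{\{t>s+r\}},\qquad L^*=\prod_l\big(1+u^*(T_l)\big),\qquad \mu=\int f_*u^*.$$
Since $\|u_s\|_\infty\to0$ and $1+x\le e^x$,
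$$\mathbb E_s\frac{L_z}{L^*}\le\exp\Big(-n\mu+n\int_{t\le s+r}f_*u_su_z\Big),$$
$$\mathbb E_s(L^*)^q\le\exp\Big(qn\mu+\frac{q(1+q)+o(1)}2\,n\int_{t>s+r}f_*u_s^2\Big).$$

For $z\in U_r$ we have $\int_{t\le s+r}\kappa_\tau(t-s)\kappa_\tau(t-z)\,dt\le C$. Indeed, where the product is nonzero, one factor is at most $Cr^{-1/2}$ and the other has integral at most $Cr^{1/2}$. Every term involving the remainder in (5) is $O(1/n)$. Consequently
$$n\int_{t\le s+r}f_*u_su_z\le C,\qquad n\int_{t>s+r}f_*u_s^2\le(\beta^2+o(1))\log(H/r)+C .$$
Apply Hölder's inequality. The terms in $\mu$ cancel because $(1-\vartheta)q=\vartheta$, and we obtain
$$\mathbb E_s\Big(\int_{U_r}L_z\,d\Pi\Big)^\vartheta\le\Big(\int_{U_r}\mathbb E_s\frac{L_z}{L^*}\,d\Pi\Big)^\vartheta\big(\mathbb E_s(L^*)^q\big)^{1-\vartheta}\le C\Big(\frac rH\Big)^{\vartheta(1-(1+q)\beta^2/2)-o(1)} .$$
The exponent has a positive limit, so the sum over $r$ tends to zero. This proves (7).

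With probability tending to one, $s$ and $s'$ are therefore more than $d$ away from each other and from the right end of $S_i$. In that case (5) gives
$$f_s(t)-f_{s'}(t)\ge(1-o(1))\,a_i(t-s)^{-1/2},\qquad s+\tau\le t\le s+d/\log n .$$
The same holds on a disjoint interval with $s$ and $s'$ exchanged. Since $\log(d/(\tau\log n))\sim\frac12\log n$, the risk (6) is at least
$$(1-o(1))\frac{a_i^2\log n}{8f_0(t_i)}=(1-o(1))\,\frac{\beta r_n}8\,\frac{\nu_0(S_i)}{\sqrt{f_0(t_i)}} .$$
Sum over $i$ and let $n\to\infty$. Then let $L\to\infty$ and $\beta\uparrow\sqrt2$, and let $S$ exhaust $(\min\operatorname{supp}\nu_0,1)$. ∎

**Theorem 4.** *For every $k>0$ and $B>k$,*
$$R_n(\mathcal G)\asymp r_n\quad(n\to\infty),\qquad \log N(\varepsilon,\mathcal F,h)\asymp e_k(\varepsilon)\quad(\varepsilon\to0).$$

*Proof.* The lower bound on the risk follows from (4) and Proposition 3, with $G_0$ uniform on a short interval ending at $1$.

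By the theorem of Le Cam and Birgé [17], there is a universal $C_0$ such that $\max(1,\log N(\varepsilon,\mathcal F,h))\le n\varepsilon^2$ implies $R_n(\mathcal G)\le C_0\varepsilon^2$. With Theorem 2 this gives $R_n(\mathcal G)\le Cr_n$.

Conversely, given $\varepsilon$, take the largest $n$ for which the lower bound $cr_n$ exceeds $C_0\varepsilon^2$. The same implication forces $\log N(\varepsilon,\mathcal F,h)>n\varepsilon^2\asymp e_k(\varepsilon)$. ∎

## 4 Rates of convergence for the maximum likelihood estimator

Until Theorem 8, let $0<k<1$. In the variable $t$, the cells are $E_j=[j\delta,(j+1)\delta)$ for $0\le j<M$. The estimator is $\hat f=\kappa*\hat\nu$, with $\hat\nu$ carried by the left endpoints of the cells.

Let $P$, $\hat P$ and $\mathbb P_n$ be the true, fitted and empirical measures, with cell masses $P_j$, $\hat P_j$ and $Y_j$. Call a sequence $(Q_j)$ a *potential* if $Q_j=\int_{E_j}\kappa*\nu_Q$ for a positive measure $\nu_Q$ carried by the left endpoints.

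The sequence $a_j=(j+1)^k-j^k$ is log-convex, with $a_0=1$. Put $a(z)=\sum a_jz^j$. Kaluza's theorem [18] gives $1/a(z)=1-\sum_{l\ge1}\pi_lz^l$ with $\pi_l\ge0$. Since $a>0$ on $[0,1)$, we also have $\sum\pi_l\le1$. Thus
$$\nu_Q\{j\delta\}=k\delta^{-k}\Big(Q_j-\sum_{l=1}^j\pi_lQ_{j-l}\Big),\tag{8}$$
and $Q$ is a potential exactly when these numbers are nonnegative. In particular, the minimum of two potentials is a potential. Summing (8) shows that $\nu_Q[0,t]$ is nondecreasing in every $Q_j$.

We first show that restricting the mixing distribution to the grid loses nothing.

**Lemma 5.** *For every finite measure $\nu$ on $[0,1)$, the cell masses of $\kappa*\nu$ form a potential $Q$ with $|\nu_Q|\le|\nu|$.*

*Proof.* It suffices to treat a unit mass at $(i+1-\theta)\delta$, where $0<\theta\le1$. Up to the factor $\delta^kz^i/k$, its cell masses have generating function $b(z)=(1-z)\sum_j(j+\theta)^kz^j$. We must show that the coefficients of $b/a$ are nonnegative, with sum at most one.

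The Bernstein representation of $x^k$ can be written as $x^k=\int_0^1\frac{1-q^x}{1-q}\,m(dq)$, with $m$ a probability measure. Summing the series gives
$$a(z)=\int\frac{m(dq)}{1-qz},\qquad \frac{b(z)}{a(z)}=1-(1-z)\Phi(z),\qquad \Phi(z)=\frac1{a(z)}\int\frac{\beta(q)\,m(dq)}{1-qz}.$$
Here $\beta(q)=(q^\theta-q)/(1-q)$ lies in $[0,1]$, and it is nondecreasing because $q^\theta$ is concave.

The function $\Phi$ is analytic off $[1,\infty)$ and takes values in $[0,1]$ on $(-\infty,1)$. Moreover,
$$|a(z)|^2\operatorname{Im}\Phi(z)=\frac{\operatorname{Im}z}2\iint\frac{(\beta(q)-\beta(q'))(q-q')}{|1-qz|^2|1-q'z|^2}\,m(dq)\,m(dq'),$$
so $\operatorname{Im}\Phi\ge0$ in the upper half-plane. By [19, Theorem 1], the Taylor coefficients of a function with these properties are the moments of a positive measure on $[0,1]$. Hence $1\ge\Phi_0\ge\Phi_1\ge\dots\ge0$. The coefficients of $b/a$ are $1-\Phi_0,\ \Phi_0-\Phi_1,\ \Phi_1-\Phi_2,\dots$, which proves the claim. ∎

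We may therefore assume that the true $\nu$ is carried by the grid. This leaves the law of the counts unchanged and does not increase $|\nu|$. By (2), it moves $f$ by at most $C\delta^{k/2}$ in Hellinger distance.

The next result takes the place of the bound on the MLE at zero in [1, Proposition 6]. Its proof is a discrete domination argument of the kind used in potential theory.

**Proposition 6.** *If $Q$ is a potential with $Q_j\ge Y_j$ for all $j$, then $\hat P_j\le Q_j$ for all $j$, and $\hat\nu[0,t]\le\nu_Q[0,t]$ for all $t$.*

*Proof.* The sequence $\hat P$ maximizes $\sum_j(Y_j\log Q'_j-Q'_j)$ over all potentials $Q'$. With $u_j=1-Y_j/\hat P_j$ and $0/0=0$, it follows that
$$\sum_ju_jQ'_j\ge0\ \text{ for every potential }Q',\qquad\sum_ju_j\hat P_j=0.\tag{9}$$
Hence $D_i=\sum_{i\le j<M}a_{j-i}u_j$ is nonnegative, and it vanishes when $\hat\nu\{i\delta\}>0$. Inversion gives $u_i=D_i-\sum_l\pi_lD_{i+l}$.

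We use induction on $i$. If $\hat\nu\{i\delta\}>0$, then $u_i\le0$, so $\hat P_i\le Y_i\le Q_i$. Otherwise (8) gives
$$\hat P_i=\sum_l\pi_l\hat P_{i-l}\le\sum_l\pi_lQ_{i-l}\le Q_i .$$
The second assertion follows from the monotonicity noted after (8). ∎

Put $\epsilon_n=C(\log\log n)^{-1/2}$. By Bernstein's inequality, with probability at least $1-C/n$,
$$|Y_j-P_j|\le\epsilon_n(P_j+\delta)\quad\text{for all }j.\tag{10}$$
The uniform density is $\kappa$ convolved with a multiple of $s^{-k}ds$, which has finite mass on $[0,1)$. So on the event (10), Lemma 5 and Proposition 6 give
$$\hat P_j\le(1+\epsilon_n)P_j+\epsilon_n\delta,\qquad \hat\nu[0,t]\le(1+\epsilon_n)\nu[0,t]+C\epsilon_n .\tag{11}$$

**Proposition 7.** *Let $\Psi$ be Lipschitz on $[0,1]$, and let $g=\Psi(P_j/(P_j+\hat P_j))$ on $E_j$.*

(i) *Let $k\le1/2$, let $b\in[0,1]$ be a nonrandom multiple of $\delta$, and put $V=(\nu+\hat\nu)[0,b)$. With probability at least $1-C/n$,*
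$$|(\mathbb P_n-P)(g1_{[0,b)})|\le C_\Psi\big(r_n\sqrt V+\delta^k\big).$$

(ii) *Let $1/2<k<1$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le Cr_n$ such that, with probability at least $1-C/n$,*
$$|(\mathbb P_n-P)g|\le C_\Psi\big(\sqrt{\Xi\,Pg^2}+\Xi\big).$$

*Proof.* In (ii) take $b=1$. We work on the event (10), where $V\le C$. Choose $J$ with $1\le2^J\delta<2$. Let $I$ range over the dyadic subintervals of $[b-2^J\delta,b)$ that have length at least $2\delta$ and whose halves $I_0,I_1$ both have positive $P$-mass. Put
$$q_I=\frac{P(I_0)}{P(I)},\qquad Z_I=\mathbb P_n(I_0)-q_I\mathbb P_n(I),\qquad\Delta_I=P(g\mid I_0)-P(g\mid I_1).$$
The Haar expansion with respect to $P$ gives
$$(\mathbb P_n-P)(g1_{[0,b)})=P(g\mid[0,b))\,(\mathbb P_n-P)[0,b)+\sum_I\Delta_IZ_I .$$
With $v_I=P(I)q_I(1-q_I)$, we have $\mathbb EZ_I^2=v_I/n$ and $\sum v_I\Delta_I^2\le Pg^2$.

The first term of the expansion vanishes in case (ii). In case (i) it is at most $C_\Psi\sqrt{\log n/n}\le C_\Psi\delta^k$ in absolute value, with probability at least $1-C/n$.

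*The coefficients.* With $\bar f=f+\hat f$, we claim that
$$|\Delta_I|\le C_\Psi\big(\operatorname{osc}_I(f)+\operatorname{osc}_I(\bar f)\big).\tag{12}$$
Call $I$ balanced if $1/4\le q_I\le3/4$. If $I$ is unbalanced, then $\operatorname{osc}_I(f)\ge1/2$, and (12) is clear.

Otherwise put $R=f^\delta/\bar f^\delta$ and $R^*=f_I/\bar f_I$. From $\bar f_I(R-R^*)=R(\bar f_I-\bar f^\delta)+f^\delta-f_I$ we get
$$\int_I|R-R^*|f\le\int_I|f-f_I|+f_I\int_I|R-R^*|\le P(I)\big(2\operatorname{osc}_I(f)+\operatorname{osc}_I(\bar f)\big).$$
Since $g=\Psi(R)$ and $I$ is balanced, (12) follows.

*The noise.* Let $\zeta_I=|Z_I|\sqrt{n/\mathbb P_n(I)}$, with $\zeta_I=0$ if $I$ contains no observation. Given the counts in the intervals of one length, the $\zeta_I$ of that length are independent. By Hoeffding's inequality, conditionally on those counts,
$$\Pr(\zeta_I>z)\le2e^{-2z^2},\qquad\mathbb Ee^{\zeta_I^2}\le3.\tag{13}$$

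Define
$$\varphi_n(x)=\frac{\log n}{n\log(e+1/(nx))},\qquad x\ge n^{-3},$$
and extend it linearly to $\varphi_n(0)=0$. This function satisfies the conditions of Lemma 1(ii). With probability at least $1-C/n$, every $I$ satisfies
$$\mathbb P_n(I)\le\max\{e^2P(I),\,C\varphi_n(P(I))\}.$$
Indeed, there are at most $n$ intervals. Those with $P(I)<n^{-3}$ are all empty except with probability $1/n$. For any other $I$, let $m$ be $n$ times the right side. Then $m\ge e$, and
$$\Pr(n\mathbb P_n(I)\ge m)\le(enP(I)/m)^m\le\min(e^{-1},nP(I))^m\le n^{-C/2}.$$
Since $|Z_I|\le\mathbb P_n(I)$, on this event we have
$$|Z_I|\le e\,\zeta_I\sqrt{P(I)/n}+C\varphi_n(P(I)).\tag{14}$$

Now apply Lemma 1(ii) to $f$ and to $\bar f$, noting that $P(I)\le\int_I\bar f$. By (12),
$$\sum_I|\Delta_I|\varphi_n(P(I))\le C_\Psi\sum_\ell\ell^{k-1}\int_0^{\ell V}\varphi_n(x)\frac{dx}x\le C_\Psi\frac{\log n}n\sum_\ell\ell^{k-1}\log(n\ell)\le C_\Psi\delta^k .$$
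Here we used $\log(n\ell)\ge\log\log n$ and the definition of $\delta$. In the same way, for any numbers $z_I\ge0$,
$$\sum_I|\Delta_I|z_I\sqrt{P(I)/n}\le C_\Psi\sqrt{V/n}\ \max_s\sum_I|I|^{k-1/2}w_I(s)z_I,\tag{15}$$
where $s$ runs over the grid. It remains to treat the first term of (14).

If $k<1/2$, then $\max_I\zeta_I\le C\sqrt{\log n}$ with the required probability. So (15) with $z_I=\zeta_I$ is at most $C_\Psi r_n\sqrt V$.

If $k=1/2$, successive conditioning in (13) and Jensen's inequality give
$$\mathbb E\exp\sum_Iw_I(s)\zeta_I^2\le3^{\sum_Iw_I(s)}\le n^C .$$
Hence $\max_s\sum_Iw_I(s)\zeta_I\le C\log n$ with the required probability. This completes (i).

If $k>1/2$, put $\ell_*=n^{-1/(2k+1)}$, and note that $\delta^k\le r_n$. Split the intervals into three groups.

- Those with $|I|\ge\ell_*$ contribute at most $(Pg^2\sum Z_I^2/v_I)^{1/2}$. The sum has mean at most $C/(n\ell_*)=Cr_n$.
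- The shorter unbalanced intervals form a nonrandom family and contribute at most $C_\Psi\sum|Z_I|$. By Lemma 1(ii), this sum has mean at most $2\sum\operatorname{osc}_I(f)\sqrt{P(I)/n}\le C\ell_*^{k-1/2}n^{-1/2}=Cr_n$.
- For the shorter balanced intervals, put $z_I^2=2\log(\ell_*/|I|)$ and use $\zeta_I\le z_I+\zeta_I1_{\{\zeta_I>z_I\}}$. By (15), the first part contributes at most $C_\Psi r_n$. The second contributes at most $C(Pg^2\cdot n^{-1}\sum\zeta_I^21_{\{\zeta_I>z_I\}})^{1/2}$. By (13), the last sum has mean at most $C\sum_{\ell<\ell_*}\ell^{-1}(\ell/\ell_*)^2\le Cnr_n$.

Adding these bounds proves (ii). ∎

We also need the usual basic inequality for convex models; compare [3]. For $0<\lambda<1$, put
$$g_\lambda=\frac{\hat P_j-P_j}{\lambda\hat P_j+(1-\lambda)P_j}\ \text{ on }E_j,\qquad\mathcal D_\lambda=\sum_j\frac{(\hat P_j-P_j)^2}{\lambda\hat P_j+(1-\lambda)P_j},$$
ignoring cells where both masses vanish. Along the segment from $P$ to $\hat P$, the log-likelihood is concave and is largest at $\hat P$. Hence $\mathbb P_ng_\lambda\ge0$. Since $-Pg_\lambda=\lambda\mathcal D_\lambda$,
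$$\lambda\mathcal D_\lambda\le(\mathbb P_n-P)g_\lambda .\tag{16}$$
Moreover, $h^2(\hat f^\delta,f^\delta)\le\mathcal D_\lambda$ and $Pg_\lambda^2\le\mathcal D_\lambda/(1-\lambda)$.

**Theorem 8.** *Let $B>k$. Then $\sup_{G\in\mathcal G}\mathbb E_G\,h^2(\hat p_n,p_G)$ is at most $Cr_n$ if $k\ge1/2$, and at most $Cr_n(\log\log n)^k$ if $0<k<1/2$.*

*Proof.* For $k<1$, apply Proposition 7 with $b=1$ to (16) with $\lambda=1/2$. Then use (2) and (11) to pass from the histograms to the densities. The exceptional event contributes at most $C/n$. For $k=1/2$ this gives the stronger statement
$$\Pr\big(h^2(\hat p_n,p_G)>Cr_n\big)\le C/n.\tag{17}$$

For $k\ge1$ we follow [1, Section 4]. The measure $\hat G$ is carried by $(0,k]$, because $K_y(x)$ decreases in $y$ for $y>kx$. Let $y_1$ be its smallest support point. The likelihood equation there is $\mathbb P_n(K_{y_1}/\hat p_n)=1$, and $\hat p_n\ge\hat p_n(0+)\,y_1K_{y_1}/k$. Therefore
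$$\hat p_n(0+)\le k\,\mathbb P_n(0,y_1]/y_1 .$$
By Daniels' inequality, as in [1, Proposition 6], $\Pr(\hat p_n(0+)>kBz^2)\le z^{-2}$ for $z\ge1$.

We use [20, Theorem 1] in the following form. Suppose that a class of densities satisfies $\int_0^{\sqrt2\varepsilon}(\log N_{[\cdot]}(cu))^{1/2}du\le c\sqrt n\,\varepsilon^2$. Then, except with probability $4e^{-cn\varepsilon^2}$, every member at Hellinger distance at least $\varepsilon$ from the truth has smaller likelihood than the truth.

By Theorem 2, this applies to $\mathcal F_k^{kBz^2}([0,k])$ with $\varepsilon^2=Czr_n$. Hence
$$\Pr\big(h^2(\hat p_n,p_G)>Czr_n\big)\le z^{-2}+4e^{-cz},\qquad z\ge1 .$$
Integration in $z$ finishes the proof. ∎

## 5 The exact constant in Wicksell's problem

Let $k=1/2$. For a finite measure $\nu$ on $[0,1]$ and $0\le\rho\le1$, define
$$m_\rho(v)=\int_0^v\big(\sigma(v)-\sigma(v')+\rho\big)^{-1/2}dv',\qquad\Lambda_\rho(\nu)=\int_0^{|\nu|}m_\rho(v)^{-1/2}dv .$$
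Then $\Lambda_0(\nu)=\int f^{-1/2}d\nu$, where $f=\infty$ at the atoms of $\nu$. So (1) reads $\gamma(G)=\frac{\sqrt2}8\Lambda_0(\nu)$.

Convergence in $\mathcal G$ implies weak convergence of the measures $\nu$ on $[0,1]$, because $y^{-1/2}$ is uniformly integrable over $\mathcal G$.

**Lemma 9.** (i) *For $\rho>0$, $\Lambda_\rho$ is finite and weakly continuous, and $\Lambda_\rho\downarrow\Lambda_0$ as $\rho\downarrow0$. In particular, $\gamma$ is upper semicontinuous on $\mathcal G$.*

(ii) *Every $G\in\mathcal G$ is a limit of distributions $G_j$ that satisfy the conditions of Proposition 3 and have $\liminf\gamma(G_j)\ge\gamma(G)$.*

*Proof.* (i) We have $m_\rho(v)\ge v/\sqrt2$, and weak convergence implies almost everywhere convergence of the quantile functions. The assertions follow by dominated and monotone convergence.

(ii) First mix $G$ with a small multiple of the unit mass at $1$. This makes the constraint strict. By Fatou's lemma, the loss in $\Lambda_0$ is arbitrarily small.

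Next replace $\sigma(v)$ by $(1-\alpha)\sigma(v)+\alpha v/|\nu|$. The new measure has density at most $|\nu|/\alpha$. The quantities $\sigma(v)-\sigma(v')$, for $v'<v$, and $1-\sigma(v)$ remain at least $1-\alpha$ times their old values. So $\Lambda_0$ is multiplied by at least $(1-\alpha)^{1/4}$, and
$$k\int y^{-1}dG=\int(1-s)^{-1/2}d\nu(s)$$
is multiplied by at most $(1-\alpha)^{-1/2}$. Renormalize the density, which requires a factor tending to one, and let $\alpha\to0$. ∎

We can now prove the main theorem.

**Theorem 10.** *Let $k=1/2$, $B>1/2$ and $G_0\in\mathcal G$.*

(i) *For every neighbourhood $U$ of $G_0$ in $\mathcal G$,*
$$\liminf_n\frac{\sqrt n}{\log n}\,R_n(U)\ge\gamma(G_0).$$

(ii) *For every sequence $G_n\to G_0$ in $\mathcal G$,*
$$\limsup_n\frac{\sqrt n}{\log n}\,\mathbb E_{G_n}h^2(\hat p_n,p_{G_n})\le\gamma(G_0).$$

(iii) *Consequently,*
$$\sup_{G\in\mathcal G}\mathbb E_G\,h^2(\hat p_n,p_G)\sim R_n(\mathcal G)\sim\frac{\log n}{8\sqrt{2n}}\ \max_{G\in\mathcal G}\int\frac{dG(y)}{\sqrt{y\,p_G(y)}} .$$

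*Proof.* Part (i) follows from Proposition 3 and Lemma 9(ii). Part (iii) follows from (i), (ii) and the compactness of $\mathcal G$; the maximum is attained by Lemma 9(i), and it is positive. It remains to prove (ii).

Let $\nu$ be the grid measure that Lemma 5 associates with $G_n$, and let $f=\kappa*\nu$. Since $\sqrt\delta=o(r_n)$, (2) and (11) allow us to work with $h^2(\hat f^\delta,f^\delta)$. By (17), the loss divided by $r_n$ is uniformly integrable, so a bound in probability is enough. We work on the event (10).

*Step 1: consistency.* Let $\nu_0$ correspond to $G_0$. We show that $\hat\nu\to\nu_0$ weakly on $[0,1]$, in probability. By (17), $\int(t-s)_+^{1/2}d\hat\nu(s)$ converges, uniformly in $t\le1$, to the same integral for $\nu_0$. The Abel transform is injective, so every limit point of $\hat\nu$ agrees with $\nu_0$ on $[0,1)$. By (11), its total mass is at most $|\nu_0|$. It therefore equals $\nu_0$.

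*Step 2: reduction to a linear term.* Fix small $\alpha,\eta,\rho>0$ and put $\lambda=1-\alpha$. Let $b$ be the first grid point with $\nu[0,b]\ge\eta$. Then $f^\delta\ge\eta$ on $[b,1)$, and (11) gives $(\nu+\hat\nu)[0,b)\le3\eta$.

Let $\xi=Y_j/P_j-1$ on the cells of $[b,1)$, and $\xi=0$ elsewhere. By (10) and (11),
$$\|\xi\|_\infty=o(1),\qquad\hat f^\delta\le(1+o(1))f^\delta\ \text{ on }[b,1).\tag{18}$$

We first remove the cells on which the estimate is much too large. Apply (9) to the potential $\min(\hat P_j,(1+\alpha)P_j)$. With $g=(1-(1+\alpha)P_j/\hat P_j)_+$ on $E_j$, this gives $\hat Pg\le\mathbb P_ng$. By (18), $g$ vanishes on $[b,1)$. Proposition 7(i) therefore yields
$$(\hat P-P)g\le(\mathbb P_n-P)(g1_{[0,b)})\le C_\alpha\sqrt\eta\,r_n+o_P(r_n).$$
Each cell contributes a nonnegative amount to the left side. A cell with $\hat P_j>(1+2\alpha)P_j$ contributes at least $c_\alpha\hat P_j$, which is at least $c_\alpha(\hat P_j^{1/2}-P_j^{1/2})^2$.

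On the other cells, $u=\hat P_j/P_j$ is at most $1+2\alpha$, so $\lambda u+\alpha\le(1+6\alpha)(1+\sqrt u)^2/4$. Combining the two kinds of cells,
$$4h^2(\hat f^\delta,f^\delta)\le(1+6\alpha)\mathcal D_\lambda+C_\alpha\sqrt\eta\,r_n+o_P(r_n).\tag{19}$$

In (16), bound the contribution of $[0,b)$ by Proposition 7(i). On $[b,1)$, use the identity
$$g_\lambda=(u-1)-\frac{\lambda(u-1)^2}{\lambda u+\alpha}.$$
Its second term contributes at most $\|\xi\|_\infty\mathcal D_\lambda$. Thus
$$(\lambda-o(1))\,\mathcal D_\lambda\le\int\xi\,(\hat f-f)+C_\alpha\sqrt\eta\,r_n+o_P(r_n).\tag{20}$$

*Step 3: the coarse scales.* Let $H$ be a multiple of $\delta$ with $H\sim n^{-1/2}$, and put $T=\log(H/\delta)\sim\frac12\log n$. Divide $(-\infty,1)$ into windows of length $H$. With $\kappa_s=\kappa(\cdot-s)$,
$$\int\xi\,(\hat f-f)=\int\xi^H(\hat f-f)+\int X\,d(\hat\nu-\nu),\qquad X(s)=\int\xi\,(\kappa_s-\kappa_s^H).$$
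For every bounded $\psi$,
$$\Big|\int\psi\,(\hat f-f)\Big|\le2h(\hat f,f)\,(P\psi^2)^{1/2}+h^2(\hat f,f)\,\|\psi\|_\infty .\tag{21}$$
At every point, $\mathbb E(\xi^H)^2\le1/(nH\eta)=o(r_n)$. By (17), (18) and (21), it follows that $\int\xi^H(\hat f-f)=o_P(r_n)$.

*Step 4: the fine scales.* For a grid point $s$ we have
$$X(s)=(\mathbb P_n-P)\chi_s,\qquad\chi_s=1_{[b,1)}\,(\kappa_s^\delta-\kappa_s^H)/f^\delta .$$
Outside $[s,s+H)$,
$$|\kappa_s^\delta(t)-\kappa_s^H(t)|\le CH^{-1/2}(1+|t-s|/H)^{-3/2}.$$
On that interval, $\int(\kappa_s^\delta)^2\le T+4$ and $0\le\kappa_s^H\le2H^{-1/2}$.

Let $\underline f(s)$ be the minimum of $f^\delta$ on $[s,s+H)\cap[b,1)$, with value $\infty$ if this set is empty. The preceding bounds give
$$P\chi_s^2\le T/\underline f(s)+C/\eta,\qquad\|\chi_s\|_\infty\le C\delta^{-1/2}/\eta .$$
In particular, $\mathbb E|\int X\,d\nu|\le C_\eta\sqrt{\log n/n}=o(r_n)$.

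Bernstein's inequality now gives two bounds. First, $\max_s|X(s)|=O_P(r_n)$. Second, for each grid point $s$, except with probability $e^{-(1+\alpha)T}$,
$$X(s)\le T\sqrt{\frac{2(1+\alpha)}{n\underline f(s)}}+C_\eta\sqrt{\frac{\log n}n}.\tag{22}$$
Call a window exceptional if (22) fails at one of its grid points. A window has at most $e^T$ grid points, so it is exceptional with probability at most $e^{-\alpha T}$.

We show that the exceptional windows have $\hat\nu$-mass $o_P(1)$. The last window has mass $o_P(1)$ by Step 1, since $\nu_0\{1\}=0$. For any other window $I$, put
$$\phi_I(s)=\Big(1-\frac{\operatorname{dist}(s,I)}H\Big)_+,\qquad\psi_I(t)=-\frac1\pi\int_t^1(z-t)^{-1/2}\phi_I'(z)\,dz .$$
Abel inversion gives $\phi_I(s)=\int_s^1\kappa_s\psi_I$. Since $\int\phi_I'=0$,
$$|\psi_I(t)|\le CH^{-1/2}(1+\operatorname{dist}(t,I)/H)^{-3/2}.$$

Let $\phi$ and $\psi$ be the sums of these functions over the exceptional windows other than the last. Then
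$$\mathbb E\int\phi\,d\nu\le Ce^{-\alpha T},\qquad\|\psi\|_\infty\le CH^{-1/2},\qquad\mathbb E\,P\psi^2\le CH^{-1}e^{-\alpha T}.$$
By (21),
$$\int\phi\,d(\hat\nu-\nu)=\int\psi\,(\hat f-f)=O_P\big(\sqrt{r_n/H}\,e^{-\alpha T/2}+r_nH^{-1/2}\big)=o_P(1).$$
Hence $\int\phi\,d\hat\nu=o_P(1)$, which proves the assertion. The exceptional windows therefore contribute $o_P(r_n)$ to $\int X\,d\hat\nu$.

*Step 5: conclusion.* Form $\sigma$ and $m_\rho$ from $\hat\nu$. When $H\le\rho$, we have $\hat f\ge m_\rho(v)$ on $(\sigma(v),\sigma(v)+H)\cap[0,1]$. By (18), $\underline f(\sigma(v))\ge(1-o(1))m_\rho(v)$. Step 1 and Lemma 9(i) then give
$$\int\underline f^{-1/2}d\hat\nu\le(1+o(1))\Lambda_\rho(\hat\nu)=\Lambda_\rho(\nu_0)+o_P(1).$$

Integrate (22) with respect to $\hat\nu$ over the windows that are not exceptional, and substitute in (20) and (19). The result is
$$\frac{h^2(\hat f^\delta,f^\delta)}{r_n}\le\frac{(1+6\alpha)\sqrt{2(1+\alpha)}}{8(1-\alpha)}\,\Lambda_\rho(\nu_0)+C_\alpha\sqrt\eta+o_P(1).$$
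Let $\eta$, $\rho$ and $\alpha$ tend to zero, in this order. The deterministic part of the bound tends to $\frac{\sqrt2}8\Lambda_0(\nu_0)=\gamma(G_0)$. ∎

**Remark 11.** In terms of the distribution $F$ of the squared sphere radii,
$$\gamma(G)=\frac{\int p_G^{-1/2}\,dF}{8\sqrt2\int\sqrt y\,dF(y)} .$$
For example, if the squared circle radii are uniform on $[0,1]$, then $\gamma=\sqrt2/(4\pi)$. Theorem 10 concerns the density of the observations, and it asserts efficiency in the local minimax sense. At a single fixed $G$ it gives only an upper bound on the risk of $\hat p_n$. We do not know whether the factor $(\log\log n)^k$ in Theorem 8 can be removed by another grouping.
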